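# Maximum likelihood correlation lengths identify exactly the inactive variables of a smooth black-box function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inputs of a deterministic function are often screened by fitting a Gaussian process and discarding the variables with large correlation lengths. Ben Salem, Bachoc, Roustant, Gamboa and Tomaso supported this rule by showing that the likelihood diverges along the length of an inactive variable. Their result keeps the other lengths fixed and needs two design points that differ only in that variable. We study the global maximum likelihood estimator on random Latin hypercubes, which contain no such pair. For product Matérn kernels of regularity $\nu$, we prove that, with high probability, an estimated length is infinite if and only if its variable is inactive. The function must have mixed smoothness above $\nu+1/2$, and this threshold cannot be lowered. For $\nu=1$ and $\nu\ge2$ we also use a generic nondegeneracy condition.

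**Key words.** Variable selection, Automatic relevance determination, Maximum likelihood, Latin hypercube

**AMS subject classifications.** 62G20, 62K99, 60G15

## 1. Introduction

An expensive function $f:\Omega=[0,1]^D\to\mathbb R$ often depends on only $d<D$ of its inputs. We want to find these inputs from $n$ exact evaluations. Automatic Relevance Determination (ARD) gives each input its own correlation length $\theta_i$ in a Gaussian process model, and estimates the lengths by maximum likelihood (ML). An infinite length removes the input from the model. Ideally, then,
$$\widehat\theta_i=\infty\iff f\text{ does not depend on }x_i.\tag{1.1}$$

The closest earlier result is due to Ben Salem et al. [2, Proposition 4.3], and underlies their *Split-and-Doubt* algorithm. If $x_i$ is inactive and two design points differ only in $x_i$, the likelihood tends to infinity as $\theta_i\to\infty$ with the other lengths fixed. They observe that this divergence is impossible without such a pair. Their argument therefore does not reach Latin hypercubes or independent samples. It also leaves open whether active variables are retained.

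Other works address neighbouring questions. For a single length, Karvonen and Oates [12] prove that the ML estimate is infinite exactly when the data are constant, and they also discuss product kernels. Pramanick and Karvonen [17] bound the estimated length of the Gaussian kernel from below for univariate functions. Gu [7] screens inputs through a prior on the lengths. With noisy data, Jiang and Tokdar [9] obtain selection consistency through a prior on subsets of variables. The recent survey [3], also written for noisy data, describes the sparsity of plain ARD as only approximate.

Here we prove (1.1) for noiseless data and large $n$. All lengths are optimized jointly, with no penalty, threshold or search box, and the variance may be fixed or estimated. A finite length for an inactive variable can improve the data-fit term of the likelihood, but it also increases the determinant. We show that one effective dimension controls both effects, and that the first is smaller by a power of $n$.

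Section 2 fixes the setting. Section 3 states the results, and Section 4 applies them to test functions. The proofs are collected in Section 5, and Section 6 lists what remains open.

## 2. General notations and background

### 2.1. Gaussian process regression

Fix $\nu>0$ and put $s=\nu+1/2$. Let $k$ be the Matérn correlation function of regularity $\nu$. We scale it so that, for $\lambda>0$, the function $k(\lambda\,\cdot)$ is the Fourier transform of the probability density
$$p_\lambda(\omega)=c_\nu\lambda^{2\nu}(\lambda^2+\omega^2)^{-s}.$$
We use the inverse lengths $\lambda_i=1/\theta_i\in[0,\infty)$ and the ARD kernel
$$k_\lambda(x,x')=\prod_{i=1}^Dk\big(\lambda_i(x_i-x_i')\big).$$
Given points $x^{(1)},\dots,x^{(n)}$, let $y_a=f(x^{(a)})$ and $K_\lambda=(k_\lambda(x^{(a)},x^{(a')}))_{a,a'}$. An ML estimator for the centered model with covariance $\sigma^2k_\lambda$ is a global minimizer of
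$$L(\sigma,\lambda)=n\log\sigma^2+\log\det K_\lambda+\frac{Q(\lambda)}{\sigma^2},\qquad Q(\lambda)=y^\top K_\lambda^{-1}y,$$
over $\lambda\in[0,\infty)^D\setminus\{0\}$. The parameter $\sigma$ is either *fixed*, as in [2], or *estimated* over $(0,\infty)$.

### 2.2. Designs

Let $x_i^{(a)}=t_{i,\pi_i(a)}$, where the $\pi_i$ are independent uniform permutations, independent of the *levels* $t_{i,1}<\dots<t_{i,n}$. We consider two families.

- **(L)** The levels $t_{i,a}\in((a-1)/n,a/n]$ are deterministic, with gaps at least $\gamma/n$ for a fixed $\gamma>0$. The centered Latin hypercube, $t_{i,a}=(a-1/2)/n$, is an example.
- **(U)** The points are independent and uniform on $\Omega$, or they form the Latin hypercube of [15], whose levels are independent and uniform in their cells.

### 2.3. Smoothness and orders

Let $H^t_{\rm mix}$ be the $D$-fold Hilbert tensor product of the Sobolev space $H^t[0,1]$. Write $S$ for the set of variables on which $f$ depends, $d=|S|$, and $I$ for the complement of $S$.

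A vector $\beta=(\min(m_i,\nu))_{i\le D}$ is an *order* of $f$ if the distributional derivative $\partial^mf$ is not zero. There are finitely many orders. Define
$$q(f)=\min\Big\{\sum_\beta c_\beta:\ c_\beta\ge0,\ \sum_\beta c_\beta\beta_i\ge\nu\text{ for all }i\in S\Big\},$$
where $\beta$ runs over the orders of $f$.

## 3. Estimated correlation lengths and variable selection

### 3.1. Exact selection

**Assumption 1 (Smoothness).** *The function $f$ is not constant, and $f\in H^{s'}_{\rm mix}$ for some $s'>\nu+1/2$.*

**Assumption 2 (Nondegeneracy).** *At least one of the following holds.*

i) *$\sigma$ is estimated, and $f$ is not a sum of univariate functions and a polynomial of total degree at most $\nu$.*

ii) *$\sigma$ is fixed, and $q(f)\le2\nu+1$.*

iii) *$\nu<2$ and $\nu\ne1$. If $\sigma$ is estimated, $f$ is not a polynomial of total degree at most $\nu$.*

The constants $C,c>0$ below depend only on $f,D,\nu,\gamma$, and on $\sigma$ when it is fixed.

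**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let the design be of type (L). With probability at least $1-Ce^{-c\log^2n}$, the likelihood attains its maximum, and every maximizer satisfies*
$$\{i:\widehat\theta_i=\infty\}=I.$$
*Under Condition i), the same conclusion holds for designs of type (U), with probability tending to one.*

Condition iii) covers the exponential and Matérn 3/2 kernels. For these kernels with fixed $\sigma$, Assumption 1 is the only requirement.

Conditions i) and ii) allow every $\nu$. Put $r=\lfloor\nu\rfloor+1$. Then $q(f)=1$ as soon as $(\prod_{i\in S}\partial_i^r)f\ne0$, which is the generic situation. Also, $q(f)\le d$ as soon as $\partial_i^rf\neq0$ for each $i\in S$.

### 3.2. Lengths of the active variables

**Proposition 3.2.** *With the probabilities given in Theorem 3.1, every maximizer also satisfies the following for all $i\in S$.*

a) *Under Condition i), $\log^{-C}n\le\widehat\theta_i\le\log^Cn$.*

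b) *If $\sigma$ is fixed, $\widehat\theta_i\ge n^{1/(2\nu d)}\log^{-C}n$. If moreover $(\prod_{i\in S}\partial_i^r)f\ne0$, then $\widehat\theta_i\le n^{1/(2\nu d)}\log^Cn$.*

Thus, with fixed variance, any constant threshold eventually discards every variable. It is finiteness of the length that marks a variable as active.

### 3.3. Sharpness of the smoothness assumption

**Proposition 3.3.** *Let $\nu>0$, let $\sigma$ be fixed, and use the centered Latin hypercube with $D=2$. There is a continuous function $f$ of $x_1$ alone, with $q(f)=1$ and $f\in H^t_{\rm mix}$ for all $t<\nu+1/2$, such that*
$$\limsup_{n\to\infty}\ \mathbb P\big(\text{no maximizer of the likelihood has }\theta_2=\infty\big)>0.$$

## 4. Examples

Take the Matérn 5/2 kernel used in [2], so that $2\nu+1=6$. Three benchmark functions of that paper are analytic and satisfy the requirements on $f$ in both i) and ii).

- The Branin function has $\partial_1^2\partial_2f\neq0$. Its orders $(5/2,0)$ and $(0,2)$ give $q(f)\le9/4$.
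- The five-dimensional Rosenbrock function has $\partial_1^2\partial_2f\neq0$. It is quartic in four variables and quadratic in the fifth, so $q(f)\le21/4$.
- The Hartmann function is a nonzero sum of Gaussians. None of its derivatives vanishes identically, so $q(f)=1$.

Theorem 3.1 applies to each, with fixed or estimated variance and any fixed number of added inactive inputs.

## 5. Proofs

### 5.1. Notation and auxiliary results

Throughout, $n$ is large, and $\ell$ denotes a factor $C\log^Cn$ that may change from line to line. Put
$$|\lambda|=\max_i\lambda_i,\quad\Lambda=\min(1,|\lambda|),\quad\tau=(\Lambda/n)^{2\nu},\quad\rho=\tau/n,\quad N=n/\log^{D+1}n.$$
We write $\|u\|_2$ for the $L^2$ norm, $\|u\|_X^2=n^{-1}\sum_au(x^{(a)})^2$, and $\|u\|_\lambda$ for the norm of the reproducing kernel Hilbert space $H_\lambda$ of $k_\lambda$. Unmarked norms are Euclidean or operator norms. Recall that $Q(\lambda)$ is the least squared norm of an interpolant of the data in $H_\lambda$.

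If $A\succeq0$ and $B$ is a correlation matrix, the inequalities of Oppenheim and Schur [8] for the entrywise product are
$$\det(A\circ B)\ge\det A,\qquad\lambda_{\min}(A\circ B)\ge\lambda_{\min}(A).\tag{5.1}$$

**A basis.** Take a sufficiently regular orthonormal wavelet basis $(e_j)_{j\ge0}$ of $L^2[0,1]$, ordered by level [4, 5]. Rotate its coarse space so that $e_j$ is the normalized Legendre polynomial of degree $j$ for $j\le2\nu+1$. A *block* is a single coarse index or a whole wavelet level. In a block of size $m$, the functions are bounded by $C\sqrt m$ and are supported in intervals of length at most $C/m$ with bounded overlap.

For $j\in\mathbb N^D$, let $e_j$ be the tensor product, $u_j=\int ue_j$, and $\Pi(j)=\prod_i(1+j_i)$. Blocks $B$ are now products of blocks. On $B$ we have $\Pi\asymp|B|$ and $\sum_{j\in B}e_j(x)^2\le C|B|$. Moreover,
$$\|u\|^2_{H^t_{\rm mix}}\asymp\sum_j\Pi(j)^{2t}u_j^2\qquad(0\le t\le s+1).\tag{5.2}$$
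There are $O((m+1)^{D-1})$ blocks of size $2^m$. Hence
$$\sup_x\sum_{\Pi(j)\le N}e_j(x)^2\le\frac{Cn}{\log^2n},\qquad\sum_{\Pi(j)>cN}\frac{\log^2(n\Pi(j))}{\Pi(j)^{2s}}\le\ell n^{-2\nu}.\tag{5.3}$$

**Weights.** In one dimension and for $0<\lambda\le1$, define
$$v_\lambda(j)=\begin{cases}\lambda^{2\min(j,\nu)},&j\ne\nu,\\ \lambda^{2\nu}\log(e/\lambda),&j=\nu,\end{cases}\qquad w_\lambda(j)=\frac{v_\lambda(j)}{(1+j)^{2s}}.$$
These powers of $\lambda$ are familiar from the flat limit of kernel matrices [1]. Set $v_\lambda=v_1$ for $\lambda>1$, and $v_0(j)=\mathbf 1_{j=0}$. Both weights are nonincreasing in $j$. Let $\widetilde w_\lambda(j)=w_\lambda(1)$ for $1\le j\le2\nu$, and $\widetilde w_\lambda(j)=w_\lambda(j)$ otherwise.

The *classes* are the singletons $\{j\}$ with $j\le\nu$ and the set $\{j>\nu\}$. In several dimensions, weights and classes are products. For $\widetilde w_\lambda$ we use the modified factor only in the inactive variables. There are finitely many classes, and $v_\lambda$ is constant on each. We use the convention $0/0=0$.

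The next four lemmas are proved in Section 5.4.

**Lemma 5.1.** *In one dimension, let $T_\lambda$ be the matrix of the integral operator of $k_\lambda$ in the basis $(e_j)$, with $\lambda>0$. Let $W_\lambda=\operatorname{diag}(w_\lambda(j))$, $R=\operatorname{diag}(1+j)$ and $M_\lambda=W_\lambda^{-1/2}T_\lambda W_\lambda^{-1/2}$.*

a) *There is $\delta_0\in(0,1/4]$ such that $\|M_\lambda\|+\|R^\delta M_\lambda^{-1}R^{-\delta}\|\le C(1+\lambda)^C$ for $0\le\delta\le\delta_0$.*

b) *If $\nu<2$, $\nu\ne1$ and $\lambda\le1$, then $M_\lambda^{-1}$ is within $C\lambda^c$ of an operator that is block diagonal with respect to the classes.*

c) *Let $\mu_\lambda(x)=\int_0^1k_\lambda(x,x')dx'$. Then $1-\|\mu_\lambda\|_\lambda^2\asymp v_\lambda(1)$ and $|1-\mu_\lambda|\le Cv_\lambda(1)$. If $\lambda\le1$, then*
$$\|u\|_\lambda^2\ge u_0^2+c\sum_{j\ge1}u_j^2/\widetilde w_\lambda(j).$$

Taking tensor products in a) gives, with $\kappa_\lambda=C(1+|\lambda|)^C$,
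$$\kappa_\lambda^{-1}\sum_j\frac{u_j^2}{w_\lambda(j)}\le\|u\|_\lambda^2\le\kappa_\lambda\sum_j\frac{u_j^2}{w_\lambda(j)}.\tag{5.4}$$
Equivalently, the kernels $k_\lambda$ and $\sum_jw_\lambda(j)e_j\otimes e_j$ dominate each other up to the factor $\kappa_\lambda$.

We call an event *likely* if its probability is at least $1-Ce^{-c\log^2n}$ under (L), and tends to one under (U).

**Lemma 5.2.** *On a likely event, every $u\in H^s_{\rm mix}$ satisfies*
$$\|u\|_2^2\le C\|u\|_X^2+\ell n^{-2s}\sum_{\Pi(j)>N}\Pi(j)^{2s}u_j^2.$$

If $\Pi(j)>N$, some coordinate of $j$ exceeds $2\nu$, so $\widetilde w_\lambda(j)\le C\Lambda^{2\nu}\Pi(j)^{-2s}$. For $|\lambda|\le\ell$, the lemma therefore gives
$$\|u\|_2^2\le C\|u\|_X^2+\ell\rho\sum_{\Pi(j)>N}\frac{u_j^2}{\widetilde w_\lambda(j)}\le C\|u\|_X^2+\ell\rho\|u\|_\lambda^2.\tag{5.5}$$

**Lemma 5.3.** *On a likely event, the following hold for all $\lambda\neq0$.*

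a) $\log\det K_\lambda\ge2\nu(n-1)\log\min(1,|\lambda|/n)-Cn\log\log n$.

b) *If $n^{-1/(2\nu)}\le|\lambda|\le1$, then $\log\det K_\lambda\le n\log\tau+Cn\log\log n$.*

c) *Under (L), $\lambda_{\min}(K_\lambda)\ge c\min(1,|\lambda|/n)^{2\nu}$ for every realization. Under (U), $\lambda_{\min}(K_\lambda)\ge n^{-2\nu}/\ell$ if two coordinates of $\lambda$ lie in $[1/\ell,\ell]$.*

Write $A=K_{(\lambda_S,0)}$, $\alpha=A^{-1}y$ and $Q_0=y^\top\alpha$. These depend only on the active columns of the design. Let $Z_j=\sum_a\alpha_ae_j(x^{(a)})$. Given the levels and the active columns, its expectation $\bar Z_j$ is the average of $\sum_a\alpha_ae_j(x_S^{(a)},z)$ over all $z$ in the product of the inactive levels.

**Lemma 5.4.** *On a likely event, for all $\lambda_S\in[e^{-n^2},n]^S$ and all blocks $B$,*
$$\sum_{j\in B}(Z_j-\bar Z_j)^2\le C|B|\log^2(n|B|)\,\big(\|\alpha\|^2+\|A^{-1}\|Q_0/n\big).$$

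### 5.2. Proof of Theorem 3.1 and Proposition 3.2

We work on the events of Lemmas 5.2–5.4. Write $Q=Q(\lambda)$, and let $g\in H_\lambda$ be the interpolant of least norm. When $\sigma$ is estimated, we substitute its optimal value $\sigma^2=Q/n$. Put $\nu_1=\min(\nu,1)$.

**Step 1: localization, and the active variables.** Lemma 5.2 applied to $f$ gives $Q\ge\max_ay_a^2\ge c$.

Suppose that $|\lambda|\le\ell$ and $\rho Q\le n^{-\nu}$. Lemma 5.2 then gives $\|g-f\|_2^2\le\ell(\rho Q+n^{-2s})=o(1)$. In each class where $f$ has a nonzero coefficient, fix one such coefficient $f_j$. We have $|g_j|\ge|f_j|/2$. By (5.4), and since $v_\lambda$ is constant on classes,
$$Q\,v_\lambda(j)\ge c/\kappa_\lambda\qquad\text{whenever }f_j\ne0.\tag{5.6}$$
If instead $\rho Q>n^{-\nu}$, then $Q\ge\Lambda^{-2\nu}$. Combining the two cases, for every $|\lambda|\le1$,
$$Q\ge c\Lambda^{-\nu_1},\qquad\text{and}\qquad Q\ge c\Lambda^{-2\nu}\ \text{ if $\sigma$ is estimated}.\tag{5.7}$$
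For the first bound, use an index $j\ne0$ with $f_j\neq0$. For the second, Assumption 2 provides such an index with $\sum_ij_i>\nu$, and then $v_\lambda(j)\le C\Lambda^{2\nu}$.

We now compare with a reference parameter, as is done for smoothness estimation in [11]. Let $\lambda^\circ$ vanish on $I$. On $S$, let its coordinates equal $n^{-1/(2\nu d)}$ if $\sigma$ is fixed, and $1$ otherwise. By (5.4), $Q(\lambda^\circ)$ is at most $Cn$ and $C$, respectively. Let $\mathcal L$ be the set of $\lambda\neq0$ at which $L$ is no larger than at $\lambda^\circ$, and take $\lambda\in\mathcal L$.

For fixed $\sigma$, Lemma 5.3 gives
$$2\nu n\log\frac{\min(n,|\lambda|)}{|\lambda^\circ|}+\frac Q{\sigma^2}\le Cn\log\log n.$$
Hence $|\lambda|\le\ell n^{-1/(2\nu d)}$ and $Q\le Cn(\log\log n+\log(1/\Lambda))$. With (5.7), this forces $\Lambda\ge n^{-C}$, and then $Q\le\ell n$.

For estimated $\sigma$, the same lemma gives
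$$n\log Q+2\nu(n-1)\log\min(n,|\lambda|)\le Cn\log\log n.$$
Hence $|\lambda|\le\ell$ and $n\log(Q\Lambda^{2\nu})+2\nu\log(1/\Lambda)\le Cn\log\log n$. With (5.7), we get $Q\Lambda^{2\nu}\le\ell$ and $\log(1/\Lambda)\le Cn\log\log n$.

In both cases,
$$|\lambda|\le\ell,\qquad Q/\sigma^2\le\ell n,\qquad\rho Q\le\ell n^{-2\nu},\qquad\log Q\le Cn\log\log n.\tag{5.8}$$
So (5.6) holds on $\mathcal L$. For each $i\in S$ there is $j$ with $j_i\ge1$ and $f_j\ne0$. Therefore
$$\min(1,\lambda_i)^{\nu_1}\ge\frac1{\ell Q},\qquad\text{and in particular}\quad\lambda_i\ge e^{-n^2}\quad(i\in S).\tag{5.9}$$
Thus $\mathcal L$ is compact, the minimum is attained, and all active lengths are finite.

Under Condition i), some $j$ with $f_j\ne0$ satisfies $\sum_i\min(j_i,\nu)>\nu$. Otherwise each term of the expansion of $f$ would be univariate or a polynomial of degree at most $\nu$. For this $j$,
$$\Lambda^{2\nu}/\ell\le v_\lambda(j)\le C\Lambda^{2\nu+c}.$$
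Hence $\Lambda\ge1/\ell$ and $Q\le\ell$. Now (5.9) proves Proposition 3.2 a).

Let $\sigma$ be fixed and $\partial^mf\ne0$. Some $j$ with $f_j\ne0$ has $j_i\ge\min(m_i,r)$ for all $i$, since $\partial^m$ annihilates all other basis functions. By (5.9), the logarithms in $v_\lambda(j)$ are $O(\log n)$. So (5.6) yields
$$\prod_{i\in S}\lambda_i^{2\beta_i}\ge\frac1{\ell n}\qquad\text{for every order }\beta.\tag{5.10}$$
Together with $|\lambda|\le\ell n^{-1/(2\nu d)}$, this proves Proposition 3.2 b).

It remains to show that, for $\lambda\in\mathcal L$ with $\lambda_I\ne0$, setting $\lambda_I$ to zero strictly decreases $L$. That is, we must prove
$$\Delta:=\log\det K_\lambda-\log\det A>(Q_0-Q)/\sigma^2.\tag{5.11}$$
We drop the subscript $\lambda$ from the weights. We write $H_S$ and $\|\cdot\|_S$ for the space and norm associated with $(\lambda_S,0)$.

**Step 2: use of the extra smoothness.** We claim that, for a constant $\epsilon\in(0,1/2]$,
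$$|\langle f,u\rangle_S|\le\ell n^{-\epsilon}\sqrt Q\,\big(\|u\|_S+\rho^{-1/2}\|u\|_2\big)\qquad(u\in H_S).\tag{5.12}$$
Let $M,W,R$ be the tensor products over $S$ of the matrices in Lemma 5.1, and identify functions with their coefficients. Then
$$\langle f,u\rangle_S=\sum_j\chi_j\,u_j/\sqrt{w(j)},\qquad\chi=M^{-1}W^{-1/2}f.$$
Take $\delta=\min(\delta_0,s'-s)$. Assumption 1 and (5.6) give $\|R^\delta W^{-1/2}f\|^2\le\ell Q$. Consequently, $\|R^\delta\chi\|^2$, $\|f\|_\lambda^2$ and $\|f\|_S^2$ are all at most $\ell Q$. So is $Q_0$, because $Q_0\le\|f\|_S^2$.

Let $\epsilon_0=\min(\nu,1/d)/4$ and $\mathcal U=\{j\in\mathbb N^S:v(j)<n^{2\epsilon_0}\rho\}$. This set is a union of classes. We check that $\|\chi\mathbf 1_{\mathcal U}\|\le\ell n^{-c}\sqrt Q$, using $v(j)\ge\prod_{i\in S}\min(1,\lambda_i)^{2\nu}$.

- Under Condition ii), (5.10) gives $v(j)\ge(\ell n)^{-q(f)}\ge n^{-2s}/\ell\ge\rho n^{1/d}/\ell$. So $\mathcal U$ is empty.
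- Let $\sigma$ be estimated and $\Lambda\ge n^{-\nu_1/(4\nu^2d)}$, as is the case under Condition i). Then (5.9) and $Q\Lambda^{2\nu}\le\ell$ give $v(j)\ge1/(\ell n)$. Again $\mathcal U$ is empty.
- In the remaining cases, Condition iii) holds and $\Lambda\le n^{-c}$. By (5.6) and (5.8), $f_j\ne0$ implies $v(j)\ge\rho n^{2\nu}/\ell$. So $f$ has no coefficient in $\mathcal U$, and Lemma 5.1 b) gives the bound.

Split the sum for $\langle f,u\rangle_S$ into three parts. The indices in $\mathcal U$ contribute at most $\ell n^{-c}\sqrt Q\|u\|_S$. So do those with $\Pi(j)^{2s}>n^{\epsilon_0}$, by the bound on $R^\delta\chi$. All other indices have $w(j)\ge n^{\epsilon_0}\rho$, and contribute at most $\|\chi\|(n^{\epsilon_0}\rho)^{-1/2}\|u\|_2$. This proves (5.12).

**Step 3: a first bound on the data fit.** Put
$$\eta=\max_{i\in I}v_{\lambda_i}(1)>0,\qquad\mu=\bigotimes_{i\in I}\mu_{\lambda_i},\qquad\bar g=\int g\,dx_I.$$
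The function $\mu$ represents integration over $x_I$. Lemma 5.1 c) therefore gives $\|\bar g\|_S^2\le(1-c\eta)Q$.

By (5.5), $\|\bar g-f\|_2\le\|g-f\|_2\le\ell\sqrt{\rho Q}$. Hence (5.12) gives
$$\|\bar g\|_S^2\ge\|f\|_S^2+2\langle f,\bar g-f\rangle_S\ge Q_0-\ell n^{-\epsilon}Q.$$
It follows that
$$Q_0-Q\le(\ell n^{-\epsilon}-c\eta)Q.\tag{5.13}$$
If $\eta>n^{-\epsilon/2}$, the right side is negative, while $\Delta\ge0$ by (5.1). Then (5.11) holds. From now on, assume $\eta\le n^{-\epsilon/2}$. In particular, $\Lambda_I:=\max_{i\in I}\lambda_i<1$.

**Step 4: the increase of the determinant.** Let $\mathcal J=\{j:j_I\ne0\}$ and $\mathcal J_N=\{j\in\mathcal J:\Pi(j)\le N\}$. Define the effective dimension
$$\mathcal E=\sum_{j\in\mathcal J_N}\min(1,w(j)/\rho)>0.$$
We claim that
$$\Delta\ge\mathcal E/\ell-Cn\eta.\tag{5.14}$$
Let $b=\mu/\|\mu\|_{\lambda_I}$, so that $|b-1|\le C\eta$. The space $H_\lambda$ is the orthogonal sum of $H_S\otimes b$ and $\{u:\int u\,dx_I=0\}$. Applying (5.4) to the second subspace gives
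$$K_\lambda-A_b\succeq\kappa_\lambda^{-1}F\operatorname{diag}(w(j))F^\top.\tag{5.15}$$
Here $A_b=D_bAD_b$, $D_b=\operatorname{diag}(b(x_I^{(a)}))$, and $F=(e_j(x^{(a)}))_{a\le n,\,j\in\mathcal J_N}$.

Take $u=\sum_{j\in\mathcal J_N}\xi_je_j$. Let $\psi\in H_S$ have least norm subject to $\psi b=u$ on the design. Then $\|\psi b\|_\lambda^2=\|\psi\|_S^2=\xi^\top F^\top A_b^{-1}F\xi$. Since $u$ has no coefficient with $\Pi(j)>N$, the first inequality in (5.5) gives
$$\|u-\psi b\|_2^2\le\ell\rho\|\psi\|_S^2.$$
Integrating $u-\psi b$ over $x_I$ shows that $\|\psi\|_2\le C\|u-\psi b\|_2$. Hence $\|\xi\|=\|u\|_2\le C\|u-\psi b\|_2$. So every eigenvalue of $F^\top A_b^{-1}F$ is at least $1/(\ell\rho)$.

By (5.15) and Sylvester's determinant identity,
$$\Delta\ge2\log\det D_b+\sum_{j\in\mathcal J_N}\log\Big(1+\frac{w(j)}{\ell\rho}\Big).$$
This implies (5.14).

**Step 5: the size of $\mathcal E$.** The indices supported on one inactive coordinate with $\lambda_i=\Lambda_I$ give
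$$\mathcal E\ge cN(\Lambda_I/\Lambda)^{2\nu}.\tag{5.16}$$
If $\Lambda_I=\Lambda$, then $\Delta\ge n/\ell$ by (5.14). Meanwhile $(Q_0-Q)/\sigma^2\le\ell n^{1-\epsilon}$ by (5.8) and (5.13), so (5.11) holds. We may thus assume that $|\lambda|=\lambda_l$ for some $l\in S$.

Choose $i\in I$ with $v_{\lambda_i}(1)=\eta$. Consider the indices with $j_i=1$, $1+j_l\le n^{1-\epsilon/(4s)}$, and all other coordinates zero. Each has $w(j)/\rho\ge c\eta n^{\epsilon/2}$. Since $\eta n^{\epsilon/2}\le1$ and $s>1/2$,
$$\mathcal E\ge c\eta n^{1+\epsilon_1},\qquad\epsilon_1=\frac\epsilon2-\frac\epsilon{4s}>0.\tag{5.17}$$
Thus (5.14) becomes $\Delta\ge\mathcal E/\ell$.

We also have
$$\sum_{j\in\mathcal J}\min(\widetilde w(j),\rho)\log^2(n\Pi(j))\le\ell\rho\,\mathcal E.\tag{5.18}$$
For $j\in\mathcal J_N$, replace every inactive coordinate lying in $[1,2\nu]$ by $1$. This map has fibres of bounded size, preserves $\mathcal J_N$, and turns $\widetilde w$ into $w$. It handles this part of the sum.

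If $j\in\mathcal J\setminus\mathcal J_N$, some coordinate exceeds $2\nu$. According to whether that coordinate is active or inactive, $\widetilde w(j)\Pi(j)^{2s}$ is at most $C\eta\Lambda^{2\nu}$ or $C\Lambda_I^{2\nu}$. By (5.3), these indices contribute at most $\ell\rho n(\eta+(\Lambda_I/\Lambda)^{2\nu})$. Now (5.16) and (5.17) give (5.18).

**Step 6: a sharp bound on the data fit.** Lemma 5.3 c) gives $\|A^{-1}\|\le\ell/\tau$. Under (U), this uses that Condition i) implies $d\ge2$ and $\lambda_i\in[1/\ell,\ell]$ on $S$.

Let $u\in H_S$ be the least norm interpolant of the vector $\alpha$. Then $\|u\|_S^2\le\ell\|\alpha\|^2/\tau$, and (5.5) gives $\|u\|_2^2\le\ell\rho\|\alpha\|^2/\tau$. Since $\langle f,u\rangle_S=y^\top A^{-1}\alpha=\|\alpha\|^2$, inequality (5.12) yields
$$\|\alpha\|^2\le\ell n^{-2\epsilon}Q/\tau.\tag{5.19}$$

Let $h\in H_S$ be the least norm interpolant of $y$, so that $\langle h,u\rangle_S=\sum_a\alpha_au(x^{(a)})$ for all $u\in H_S$. On the design, $h-\bar g=\sum_{\mathcal J}g_je_j$. Hence
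$$\|\bar g\|_S^2=Q_0-2\sum_{\mathcal J}g_jZ_j+\|\bar g-h\|_S^2.$$
Put $\Gamma=\sum_{\mathcal J}g_j^2/\widetilde w(j)$. The inequality in Lemma 5.1 c) says that a linear map is a contraction, so it tensorizes. With (5.4) in the active variables, it gives
$$Q\ge\|\bar g\|_S^2+\Gamma/\ell.$$
Next, (5.5) applied to $g-h$, which vanishes on the design, gives
$$\sum_{\mathcal J}g_j^2\le\ell\rho\,(\|\bar g-h\|_S^2+\Gamma).$$
Combine these three relations and maximize over each $g_j$:
$$Q_0-Q\le\sum_{\mathcal J}\Big(2g_jZ_j-\frac{g_j^2}{\ell\min(\widetilde w(j),\rho)}\Big)\le\ell\sum_{\mathcal J}\min(\widetilde w(j),\rho)Z_j^2.$$

For the means $\bar Z_j$, Jensen's inequality and (5.4) give
$$\sum_{\mathcal J}\widetilde w(j)\bar Z_j^2\le\ell\,\alpha^\top A\alpha\ \sup_z\sum_{j_I\ne0}\widetilde w(j_I)e_{j_I}(z)^2\le\ell\eta Q.$$
For the fluctuations, note that the weights vary by a bounded factor on each block. Lemma 5.4, (5.18) and (5.19) give
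$$\sum_{\mathcal J}\min(\widetilde w(j),\rho)(Z_j-\bar Z_j)^2\le\ell\rho\,\mathcal E\,n^{-2\epsilon}Q/\tau=\ell n^{-2\epsilon}\mathcal E\,Q/n.$$
Finally, $Q/\sigma^2\le\ell n$ and (5.17) yield
$$(Q_0-Q)/\sigma^2\le\ell\,(n^{-\epsilon_1}+n^{-2\epsilon})\,\mathcal E.$$
Since $\Delta\ge\mathcal E/\ell$, this proves (5.11) for large $n$, uniformly on $\mathcal L$. ∎

### 5.3. Proof of Proposition 3.3

Let $n_i=2^{i!}$ and
$$f(x)=\sum_{i\ge1}n_i^{-s}(\log n_i)\sin(\pi n_ix_1).$$
The series converges uniformly, and in $H^t$ for $t<s$. Its sum has infinitely many sine coefficients, on a lacunary set, so it is not a polynomial. Thus $q(f)=1$.

Take $n=n_i$, put $\varepsilon=n^{-s}\log n$, and number the points by increasing $x_1$. All later terms of the series vanish on the design. So $y=y'+\varepsilon u$, where $u_a=(-1)^{a-1}$ and $y'$ comes from a function of $H^s$ norm $o(\log n)$.

First set $\lambda_2=0$, and let $\lambda_1\le1$. Let $\nabla$ be the matrix of differences of order $m=\lceil s\rceil$. The Toeplitz matrix $\nabla A\nabla^\top$ has symbol at most
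$$C\tau|\omega|^{2m}\sum_{p\in\mathbb Z}|\omega+2\pi p|^{-2s}\le C\tau\qquad(|\omega|\le\pi).$$
Hadamard's inequality, applied to the first $m$ values and the differences, gives $\log\det A\le(n-m)\log(C\tau)$. Also $u^\top A^{-1}u\ge\|\nabla u\|^2/(C\tau)$. With Lemma 5.3 c), $u^\top A^{-1}u\asymp n/\tau$. By (5.4), $y'^\top A^{-1}y'=o(\varepsilon^2n/\tau)$ uniformly in $\lambda_1$. Hence
$$Q_0\asymp\varepsilon^2n/\tau,\qquad\alpha^\top u\ge c\varepsilon n/\tau.$$

At $\tau=\varepsilon^2$ we have $L\le n\log\varepsilon^2+Cn$. By Lemma 5.3 c), any $\lambda_1>0$ that does as well satisfies $\lambda_1\le1$ and $\log(\tau/\varepsilon^2)+c\varepsilon^2/\tau\le C$. So a minimizer on $\{\lambda_2=0\}$ exists and has $\tau\asymp\varepsilon^2$. Fix one. It does not depend on the permutations, and
$$\|\alpha\|^2\le Cn/\tau,\qquad\alpha^\top u\ge cn/\sqrt\tau.$$
It follows that at least $cn$ of the pairs $(2a-1,2a)$ satisfy $\alpha_{2a-1}-\alpha_{2a}\ge c/\sqrt\tau$.

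Let $\zeta_a=e_1(x_2^{(a)})$, and recall that $e_1$ is affine. By Markov's inequality, with probability at least $1/2$, the second coordinates differ by at least $1/10$ in half of these pairs. Condition on the unordered second coordinates of every pair. Then $\alpha^\top\zeta$ is a constant plus a sum with independent random signs, in which at least $cn$ coefficients exceed $c/\sqrt\tau$.

Erdős [6] proved that, if $|a_1|,\dots,|a_p|\ge1$, the number of sign choices placing $\sum\pm a_i$ in an open interval of length $2h$ is at most the sum of the $h$ largest binomial coefficients of order $p$. With the de Moivre–Laplace theorem, this gives, for each fixed $C_0$ and large $n$,
$$\mathbb P\big((\alpha^\top\zeta)^2\ge C_0n/\tau\big)\ge c(C_0)>0.$$

Now let $\lambda_2\downarrow0$ with $n$ and $\lambda_1$ fixed, and use the notation of Step 4. Write $K_\lambda=A_b+E$ and $D_b=\mathrm{Id}+\Xi$. Then $\|\Xi\|\le C\eta$ and $\operatorname{tr}E\le Cn\eta$. By (5.15), $E\succeq c\eta\zeta\zeta^\top$. The change in $L$ is
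$$2\operatorname{tr}\Xi+\operatorname{tr}(A^{-1}E)-\frac{2\alpha^\top\Xi y+\alpha^\top E\alpha}{\sigma^2}+O_n(\eta^2)\le\eta\Big(\frac{Cn}\tau-c(\alpha^\top\zeta)^2\Big)+O_n(\eta^2).$$
For $C_0$ large, this is negative for small $\lambda_2>0$ on the event above. No point with $\lambda_2=0$ is then a global minimizer. ∎

### 5.4. Proofs of the lemmas

**Proof of Lemma 5.1.** a) Let $\lambda\le1$ and $t\in\{0,\pm1/2\}$. Extend $u\in L^2[0,1]$ by zero, and let $\hat u$ be its Fourier transform. We first show that
$$\int|\hat u|^2(1+\omega^2)^tp_\lambda\,d\omega\asymp\sum_jw_\lambda(j)(1+j)^{2t}u_j^2.\tag{5.20}$$
By duality from (5.2),
$$\|u\|_*^2:=\int|\hat u|^2(1+\omega^2)^{t-s}d\omega\asymp\sum_j(1+j)^{2t-2s}u_j^2.$$
The left side of (5.20) is at least $c\lambda^{2\nu}\|u\|_*^2$. Its part over $|\omega|>1$ is at most $C\lambda^{2\nu}\|u\|_*^2$.

On $[-1,1]$, write $\hat u=P+O(|\omega|^r\|u\|_*)$, where $P=\sum_{j<r}a_j\omega^j$ is the Taylor polynomial. The remainder contributes $O(\lambda^{2\nu}\|u\|_*^2)$, since $r>\nu$. The weight $p_\lambda\mathbf 1_{[-1,1]}$ is a positive mixture of indicators of symmetric intervals. Rescaling each interval and using equivalence of norms on polynomials gives
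$$\int_{-1}^1|P|^2p_\lambda\asymp\sum_{j<r}|a_j|^2\int_{-1}^1\omega^{2j}p_\lambda\asymp\sum_{j<r}|a_j|^2v_\lambda(j)\asymp\sum_{j<r}u_j^2v_\lambda(j).$$
For the last step, $(a_j)$ and $(u_j)$ are related by a fixed invertible lower triangular matrix, and $v_\lambda$ is nonincreasing. So both sides of (5.20) are comparable to $\sum_{j<r}u_j^2v_\lambda(j)+\lambda^{2\nu}\|u\|_*^2$.

The case $t=0$ bounds $M_\lambda$ and $M_\lambda^{-1}$. The cases $t=\pm1/2$ and the Cauchy–Schwarz inequality bound $R^{\pm1/2}M_\lambda R^{\mp1/2}$. We conclude by the argument behind Šneĭberg's stability theorem [18]. The three lines theorem bounds $R^zM_\lambda R^{-z}$ on $|\operatorname{Re}z|\le1/2$. Cauchy's estimate then gives $\|R^\delta M_\lambda R^{-\delta}-M_\lambda\|\le C\delta$ for $\delta\le1/4$. A Neumann series proves a) for $\lambda\le1$.

For $\lambda>1$, we have
$$\lambda^{-1}p_1\le p_\lambda\le\lambda^{2\nu}p_1,\qquad0\le p_1-\lambda^{-2\nu}p_\lambda\le C\lambda^2p_1/(1+\omega^2).$$
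The first relation bounds $M_\lambda^{\pm1}$ by $C\lambda^C$. The second and (5.20) show that $E=M_1-\lambda^{-2\nu}M_\lambda$ satisfies $\|R^{1/2}E\|\le C\lambda^2$. Now use $M_\lambda^{-1}=M_1^{-1}(\lambda^{-2\nu}\mathrm{Id}+EM_\lambda^{-1})$.

b) The entry $(0,1)$ of $T_\lambda$ vanishes by symmetry about $1/2$. Since $\nu<2$, it remains to bound the coupling between $e_j$, with $j<\nu$, and a function $u$ orthogonal to $e_0,\dots,e_{r-1}$. Take $t=0$. We have $|\hat e_j|\le C|\omega|^j$, and $|\hat u|\le C|\omega|^r\|u\|_*$ on $[-1,1]$. Hence
$$\int_{|\omega|>\sqrt\lambda}|\hat e_j|^2p_\lambda\le C\lambda^{\nu-j}v_\lambda(j),\qquad\int_{|\omega|\le\sqrt\lambda}|\hat u|^2p_\lambda\le C\lambda^{r-\nu}\lambda^{2\nu}\|u\|_*^2.$$
Apply Cauchy–Schwarz on each region, together with (5.20). This shows that $M_\lambda$ is within $C\lambda^c$ of its block diagonal part. Both operators are uniformly bounded below, so their inverses are also within $C\lambda^c$.

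c) We have
$$1-\|\mu_\lambda\|_\lambda^2=\int\Big(1-\frac{\sin^2(\omega/2)}{(\omega/2)^2}\Big)p_\lambda\asymp\int\min(1,\omega^2)p_\lambda\asymp v_\lambda(1).$$
The last integral also bounds $|1-\mu_\lambda|$, up to a constant.

Let $\lambda\le1$ and write $\mu_\lambda(x)=\int_0^1\int\cos(\omega(x-x'))p_\lambda(\omega)\,d\omega\,dx'$. The frequencies $|\omega|>1$ contribute $O(\lambda^{2\nu})$ in $H^s$, by Plancherel's identity. On $|\omega|\le1$, expand the cosine to degree $\lfloor2\nu\rfloor$. The remainder again contributes $O(\lambda^{2\nu})$ in $H^s$. The polynomial part has nonconstant coefficients $O(v_\lambda(1))$. Therefore
$$\sum_{j\ge1}(\mu_\lambda)_j^2/\widetilde w_\lambda(j)\le Cv_\lambda(1).$$
Decompose $u=a\mu_\lambda+u'$ orthogonally in $H_\lambda$. Then $u_0=a\|\mu_\lambda\|_\lambda^2$, and $\|\mu_\lambda\|_\lambda^2\ge k(1)>0$. So
$$\|u\|_\lambda^2-u_0^2\ge ca^2v_\lambda(1)+\|u'\|_\lambda^2.$$
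The claim follows from (5.4) and $\widetilde w_\lambda\ge w_\lambda$. ∎

**Proof of Lemma 5.2.** We separate low and high frequencies, as in least squares recovery from random points [10, 13]. Let $e(x)=(e_j(x))_{\Pi(j)\le N}$ and
$$G=\frac1n\sum_ae(x^{(a)})e(x^{(a)})^\top.$$
By (5.3), $G$ has size at most $n$, and each summand has norm at most $r_n=C/\log^2n$. We show that $G\succeq\mathrm{Id}/2$ is likely.

For independent points, $\mathbb EG=\mathrm{Id}$. The matrix Chernoff inequality [19, Theorem 1.1] bounds the failure probability by $ne^{-1/(8r_n)}$.

For a Latin hypercube, condition on the levels and set $G_i=\mathbb E[G\mid\pi_1,\dots,\pi_i]$. For a univariate $u$ in the span of the first $N$ basis functions, the average of $u^2$ over the levels differs from $\|u\|_2^2$ by at most $2\|u\|_2\|u'\|_2/n\le C(N/n)\|u\|_2^2$. Taking tensor products gives $\|G_0-\mathrm{Id}\|=o(1)$.

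We use the following inequality [14, Corollary 10.3]. If symmetric $m\times m$ matrices $Y_{ab}$, with $a,b\le n$, have sum zero and norms at most $r_n$, and $\pi$ is a uniform permutation, then
$$\mathbb P\Big(\Big\|\sum_aY_{a\pi(a)}\Big\|\ge t\Big)\le2m\exp\Big(\frac{-ct^2}{\|n^{-1}\sum_{a,b}Y_{ab}^2\|+r_nt}\Big)$$
with an absolute constant $c$.

Given the earlier permutations, $G_i=\sum_aV_{a\pi_i(a)}$, where $0\preceq V_{ab}\preceq r_n\mathrm{Id}$ and $n^{-1}\sum_{a,b}V_{ab}=G_{i-1}$. Take $Y_{ab}=V_{ab}-G_{i-1}/n$. The variance term is at most $r_n\|G_{i-1}\|$. By induction, it is likely that $\|G_i-G_{i-1}\|\le1/(4D)$ for all $i$. Hence $G=G_D\succeq\mathrm{Id}/2$.

Next, consider a box of volume $V$ made of cells of side $1/n$. In every design considered, $m$ given points all fall in it with probability at most $V^m$. So it contains at least $m$ points with probability at most $(enV/m)^m$. There are at most $n^{2D}$ such boxes. Any axis-parallel box of volume $V$ lies in one of them of volume at most $3^DV+3/n$. So it is likely that every box contains at most $C(nV+\log^2n)$ points.

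If $u_B$ has its coefficients in a block $B$, the support properties of the basis then give
$$\|u_B\|_X^2\le C\big(1+|B|\log^2n/n\big)\|u_B\|_2^2.$$
Let $u''$ be the part of $u$ with $\Pi(j)>N$. Summing over blocks, with Cauchy–Schwarz and (5.3), we get
$$\|u''\|_X^2+\|u''\|_2^2\le\ell n^{-2s}\sum_{\Pi(j)>N}\Pi(j)^{2s}u_j^2.$$
Finally, $\|u-u''\|_2^2\le2\|u-u''\|_X^2\le4\|u\|_X^2+4\|u''\|_X^2$. ∎

**Proof of Lemma 5.3.** Fix a smooth positive definite function $\varphi$ supported in $(-1,1)$, with $\varphi(0)=1$. Its Fourier transform is at most $Cp_1$. Also $p_\lambda\ge(\lambda/m)^{2\nu}p_m$ for $m\ge\lambda$. Hence, for scalars $\lambda,h>0$, the function
$$k(\lambda\,\cdot)-c\min(1,\lambda h)^{2\nu}\varphi\big(\max(\lambda,1/h)\,\cdot\big)\tag{5.21}$$
is positive semidefinite. Taking $h=\gamma/n$ and using (5.1) proves c) under (L).

a) By (5.1), it suffices to treat a coordinate $i$ with $\lambda_i=|\lambda|$. Let $h_a$ be the distance from $x_i^{(a)}$ to the nearest other level. By (5.21), the conditional variance at this point, given any of the others, is at least
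$$c\min(1,\lambda_i/n)^{2\nu}\min(1,nh_a)^{2\nu}.$$
The determinant is a product of $n-1$ such variances. Under (L), $nh_a\ge\gamma$.

Under (U), any $O(\log n)$ points have joint density at most $2$. So $\mathbb P(nh_a<t)\le Ct$. By Markov's inequality, $\sum_a\log_+(1/(nh_a))\le n\log\log n$ in every coordinate, with probability tending to one.

b) By (5.3) and (5.4), $K_\lambda$ is dominated by a positive semidefinite matrix of rank $m\le Cn/\log^2n$ plus one of trace at most $\ell n\tau$. Its $n-m$ smallest eigenvalues thus sum to at most $\ell n\tau$, and the others are at most $n$. The arithmetic–geometric mean inequality gives $\log\det K_\lambda\le m\log n+(n-m)\log(\ell\tau)$. This implies b).

c) It remains to treat (U). By (5.1) and comparison of spectral densities, we may take $D=2$ and $\lambda=(1,1)$. Let $m=\lceil\log_2(n\log n)\rceil$ and
$$U_i=(-2^{-i},2^{-i})\times(-2^{i-m},2^{i-m}),\qquad0\le i\le m.$$
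Call $i$ *free* for $a$ if $x^{(a)}+U_i$ contains no other point. The indices excluded by one other point form an interval. If no index is free, a greedy choice partitions $\{0,\dots,m\}$ into some number $p$ of intervals, excluded by distinct points. The intersection of $h$ consecutive rectangles has area $2^{3-m-h}$. So this event has probability at most
$$2\sum_{p\ge1}\binom m{p-1}(8n2^{-m})^p\,2^{-m-1}\le\frac C{n\log^2n}.$$
With probability tending to one, every $a$ therefore has a free index $i(a)$. Any $\xi\in\mathbb R^n$ is then interpolated by
$$\sum_a\xi_a\,\varphi\big(2^{i(a)+1}(x_1-x_1^{(a)})\big)\,\varphi\big(2^{m-i(a)+1}(x_2-x_2^{(a)})\big).$$
The terms with a common value of $i(a)$ have disjoint supports. Their sum has squared $H^t_{\rm mix}(\mathbb R^2)$ norm at most $C2^{m(2t-1)}\|\xi\|^2$ for integer $t\ge0$. Hölder's inequality extends this to $t=s$. Summing over the $m+1$ groups gives $\xi^\top K_\lambda^{-1}\xi\le\ell n^{2\nu}\|\xi\|^2$. ∎

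**Proof of Lemma 5.4.** Fix $\lambda_S$ and $B$, and condition on the levels and the active columns. Number the points so that $|\alpha_1|\ge\dots\ge|\alpha_n|$. Reveal the inactive permutations one after another, entry by entry, in this order.

Two possible values of $\pi_i(a)$ are coupled by a transposition with a later entry. This changes the vector $(Z_j)_{j\in B}$ by at most $C|B|^{1/2}|\alpha_a|$. The same bound thus holds for the corresponding increment of its Doob martingale.

A Hilbert-valued martingale with increments bounded by $b_1,b_2,\dots$ deviates by $t$ with probability at most $2\exp(-t^2/(2\sum b_i^2))$ [16, Theorem 3.5]. Hence
$$\sum_{j\in B}(Z_j-\bar Z_j)^2\le C|B|\log^2(n|B|)\|\alpha\|^2,$$
except with probability $2e^{-\log^2(n|B|)}$. Take a union bound over all blocks and over a grid of mesh $1/n$ for $(\log\lambda_i)_{i\in S}$. The grid has $O(n^{3d})$ points, so the resulting event is likely.

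For general $\lambda_S$, let $A'$ and $\alpha'$ correspond to the nearest grid point. The ratios of the spectral densities are $1+O(1/n)$, so $(1-C/n)A\preceq A'\preceq(1+C/n)A$. This gives
$$\|\alpha-\alpha'\|^2\le Cn^{-2}\|A^{-1}\|Q_0.$$
The linear map $\alpha\mapsto(Z_j-\bar Z_j)_{j\in B}$ has squared norm at most $Cn|B|$. The lemma follows. ∎

## 6. Conclusion

For a smooth function evaluated on a random Latin hypercube, and under Assumption 2, unpenalized maximum likelihood performs exact variable selection. The replicated points of [2] are unnecessary, all lengths can be optimized together, and no active variable is lost. Below mixed smoothness $\nu+1/2$, the conclusion can fail.

The result is asymptotic for fixed $f$ and $D$, and concerns the global maximizer without a nugget. We have not settled the endpoint smoothness $\nu+1/2$, or whether Assumption 2 can be weakened for $\nu=1$ and $\nu\ge2$. The proof also uses the randomness of the inactive columns, so it does not cover adaptive designs such as those produced by *Split-and-Doubt*. The analogous statement for cross-validation remains open as well.

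## References

[1] S. Barthelmé and K. Usevich, *Spectral properties of kernel matrices in the flat limit*, SIAM J. Matrix Anal. Appl., 42 (2021).

[2] M. Ben Salem, F. Bachoc, O. Roustant, F. Gamboa, and L. Tomaso, *Sequential dimension reduction for learning features of expensive black-box functions*, preprint hal-01688329.

[3] J. Cai, *Sparsity by default: the theory and practice of ARD in Gaussian process regression for variable selection*, arXiv:2609.33550, 2026.

[4] A. Cohen, *Numerical Analysis of Wavelet Methods*, Elsevier, 2003.

[5] A. Cohen, I. Daubechies, and P. Vial, *Wavelets on the interval and fast wavelet transforms*, Appl. Comput. Harmon. Anal., 1 (1993).

[6] P. Erdős, *On a lemma of Littlewood and Offord*, Bull. Amer. Math. Soc., 51 (1945).

[7] M. Gu, *Jointly robust prior for Gaussian stochastic process in emulation, calibration and variable selection*, Bayesian Anal., 14 (2019).

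[8] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed., Cambridge University Press, 2013.

[9] S. Jiang and S. T. Tokdar, *Variable selection consistency of Gaussian process regression*, Ann. Statist., 49 (2021).

[10] L. Kämmerer, T. Ullrich, and T. Volkmer, *Worst-case recovery guarantees for least squares approximation using random samples*, Constr. Approx., 54 (2021).

[11] T. Karvonen, *Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation*, SIAM/ASA J. Uncertain. Quantif., 11 (2023).

[12] T. Karvonen and C. J. Oates, *Maximum likelihood estimation in Gaussian process regression is ill-posed*, J. Mach. Learn. Res., 24 (2023).

[13] D. Krieg and M. Ullrich, *Function values are enough for $L_2$-approximation*, Found. Comput. Math., 21 (2021).

[14] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, *Matrix concentration inequalities via the method of exchangeable pairs*, Ann. Probab., 42 (2014).

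[15] M. D. McKay, R. J. Beckman, and W. J. Conover, *A comparison of three methods for selecting values of input variables in the analysis of output from a computer code*, Technometrics, 21 (1979).

[16] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994).

[17] S. Pramanick and T. Karvonen, *Lengthscale estimation for the Gaussian kernel and deterministic response functions*, arXiv:2611.13930, 2026.

[18] I. Ja. Šneĭberg, *Spectral properties of linear operators in interpolation families of Banach spaces*, Mat. Issled., 9 (1974).

[19] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).
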